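\documentclass[notitlepage]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bo}{\mathbf{0}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\R}{\mathbb{R}}\newcommand{\cF}{\mathcal{F}}\newcommand{\cL}{\mathcal{L}}
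\newcommand{\cN}{\mathcal{N}}\newcommand{\cD}{\mathcal{D}}\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A Sharp Threshold for Superlinear Convergence of the Universal Tangent Direction on Strictly Complementary Monotone LCPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We determine the asymptotic speed of the two parabolic target-space algorithms of E.-Nagy, Ill\'es, Nesterov and Rig\'o \cite{ENINR}, with their exact line searches, on strictly feasible monotone linear complementarity problems having a strictly complementary solution. If the solution is unique, both algorithms converge quadratically. Without uniqueness, the auto-correcting algorithm remains quadratic, but the algorithm based on the universal tangent direction depends on the size $\tau$ of the predictor neighbourhood. For $\tau\le\tau_*=2\ln\frac32-\frac23$, it reaches accuracy $\varepsilon$ in $O(\sqrt{\ln(1/\varepsilon)})$ iterations, with a constant depending on the input, and a problem of size two attains this order. For every $\tau>\tau_*$, we construct a linear programming problem on which it converges only linearly. The parameters used in the complexity theorem and in the experiments of \cite{ENINR} lie above the threshold.

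\section{Introduction}

Monotone linear complementarity problems (LCPs) contain the optimality conditions of linear programming (LP) and convex quadratic programming. For the classical interior-point algorithms (IPAs), fast local convergence on these problems is governed by strict complementarity. Ye and Anstreicher \cite{YA} proved that the predictor-corrector method of Mizuno, Todd and Ye \cite{MTY} converges quadratically whenever a strictly complementary solution exists. Monteiro and Wright \cite{MW} showed that a large class of IPAs cannot converge superlinearly without such a solution. Uniqueness of the solution plays no role in these results. This matters for LP, where strict complementarity is automatic and uniqueness is not.

Nesterov \cite{DAM} introduced the parabolic target space (PTS), which lets an IPA start from any strictly feasible point. The approach was later extended to weighted LCPs \cite{ParLCP} and to symmetric cones \cite{Multi}. For LP, an inexpensive predictor, the universal tangent direction (UTD), was proposed in \cite{UTD}. For non-degenerate LP, Nesterov \cite{Loc} proved that the UTD method converges at least linearly. He obtained quadratic convergence either by tightening the centering tolerance during the run, or by using an auto-correcting (AC) predictor. E.-Nagy, Ill\'es, Nesterov and Rig\'o \cite{ENINR} carried both directions over to monotone LCPs and proved the same global complexity bound for them. They also proved quadratic convergence of the AC IPA when the solution is unique and strictly complementary. For the UTD IPA, they observed a linear rate in experiments. We know of no earlier lower bound that separates the two directions.

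In this paper, we find how far these local results can be improved. We study Algorithm~1 of \cite{ENINR} with its exact line searches. Its predictor step ends when the functional proximity measure reaches a level $\tau$, and the answer changes at
\[
\tau_*=2\ln\tfrac32-\tfrac23=0.14426\ldots
\]
Table~\ref{tab} lists the results. Each entry is an upper bound for every problem of the class and every admissible starting point, with a constant that depends on them and on the parameters. Each entry is also attained by an LP, started with the standard initial target.

\begin{table}[h!]
\centering
\caption{Order of the number of iterations as $\varepsilon\to0$, for strictly feasible monotone LCPs with a strictly complementary solution}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|l|}
\hline
Class & AC IPA & UTD IPA & Proof\\
\hline
unique solution, any $\tau$ & $\ln\ln(1/\varepsilon)$ & $\ln\ln(1/\varepsilon)$ & Theorem \ref{th-quad}, Remark \ref{rm-order}\\
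any solution set, $\tau\le\tau_*$ & $\ln\ln(1/\varepsilon)$ & $\sqrt{\ln(1/\varepsilon)}$ & also Theorems \ref{th-upper}, \ref{th-lower}(a)\\
any solution set, $\tau>\tau_*$ & $\ln\ln(1/\varepsilon)$ & $\ln(1/\varepsilon)$ & also Theorem \ref{th-lower}(b)\\
\hline
\end{tabular}
\end{table}

Thus, under the assumption of \cite{ENINR}, auto-correction is not needed for quadratic convergence. Without uniqueness, it can reduce the number of iterations exponentially. For $\tau=\ln3-\frac23\approx0.43$, used in the complexity theorem of \cite{ENINR}, and for $\tau=1.5$, used in its experiments, the UTD IPA is only linearly convergent already on a problem with $n=2$.

The cause lies in the motion of the iterates along the solution set. A long UTD step doubles their displacement from the analytic center of this set. The next corrector step can overshoot the center, and it is guaranteed to halve the displacement only for $\tau\le\tau_*$. The splitting into large and small variables, and the idea that centering steps contract the large variables towards the analytic center, come from Gonzaga and Tapia \cite{GT} and Bonnans and Gonzaga \cite{BG}. Gonzaga \cite{G} related this motion to the rate of the largest step algorithm. Our result for the AC IPA is the PTS counterpart of \cite{YA}. The main new ingredients are a sharp contraction estimate (Lemmas~\ref{lm-key} and~\ref{lm-contr}) and the example that matches it.

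Our notation follows \cite{ENINR}. Operations on vectors, such as $\bx\bs$, are componentwise, and $\|\cdot\|$ is the Euclidean norm. The all-ones vectors of $\R^n$ and $\R^{1+n}$ are $\be$ and $\bar\be$. We put
\[
\omega(t)=t-\ln(1+t)\quad(t>-1),\qquad \omega_*(t)=\omega(-t),\qquad \Phi(\bb)=\sum_i\omega(b_i).
\]
In particular, $\tau_*=2\omega_*(\frac13)$.

\section{Parabolic target space}

Let $n\ge2$, let $M\in\R^{n\times n}$ be positive semidefinite (not necessarily symmetric), and let $\bq\in\R^n$. The problem is
\begin{equation}\tag{$LCP$}\label{LCP}
-M\bx+\bs=\bq,\qquad \bx,\bs\ge\bo,\qquad \bx\bs=\bo.
\end{equation}
We always assume that the set $\cF^+$ of feasible pairs with $\bx,\bs>\bo$ is nonempty. Then the solution set $\cF^*$ is nonempty and bounded \cite[Corollary 2.2]{ENINR}.

A \emph{target} is a vector $\bw=(v_0,\bv)\in\R^{1+n}$ with $v_0>\|\bv\|^2$. The residuals of a point $\bz=(\bx,\bs,\bw)$ and their average are
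\[
r_0=v_0-\bx^T\bs,\qquad r_i=x_is_i-v_i^2\quad(i=1,\dots,n),\qquad \rho=\frac{v_0-\|\bv\|^2}{n+1}.
\]
The set $\cF_z^+=\{\bz:(\bx,\bs)\in\cF^+,\ \br>\bo\}$ is convex, and the barrier $F(\bz)=-\sum_{i=0}^n\ln r_i$ is convex on it. We work with the relative residual $\bb=\br/\rho-\bar\be$, which satisfies $\bar\be^T\bb=0$. In these terms, the proximity measures of \cite{ENINR} are
\[
\Psi(\bz)=F(\bz)+(n+1)\ln\rho=\Phi(\bb),\qquad
\zeta_0^2=\sum_{i=0}^n\frac{b_i^2}{1+b_i},\qquad
\delta(\bz)=\frac{\zeta_0^2}{\|\bb/(\bar\be+\bb)\|},
\]
with $\delta=0$ for $\bb=\bo$. The Cauchy--Schwarz inequality gives $\delta(\bz)\le\|\bb\|$. The two neighbourhoods are
\[
\cN_\delta(\beta)=\{\bz\in\cF_z^+:\delta(\bz)\le\beta\},\qquad
\cN_\Psi(\tau)=\{\bz\in\cF_z^+:\Psi(\bz)\le\tau\}.
\]
Every $(\bx,\bs)\in\cF^+$ has a \emph{standard target}, for which $\bb=\bo$:
\begin{equation}\label{eq-std}
\bv=\sqrt{\bx\bs-\xi\be},\qquad v_0=\bx^T\bs+\xi,\qquad\text{where }\xi=\min_ix_is_i.
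\end{equation}

\section{Interior-point algorithms with two predictor directions}

All search directions solve the system
\begin{equation}\label{eq-newton}
\Delta\bs=M\Delta\bx,\qquad \bs\Delta\bx+\bx\Delta\bs=\ba
\end{equation}
with one of the right-hand sides
\[
\ba_c=\rho\be-\bx\bs+\bv^2,\qquad
\ba_{ut}=\Big(\frac{\|\bv\|^2}{n+1}-\rho\Big)\be-2\bv^2,\qquad
\ba_{ac}=\ba_{ut}+\ba_c.
\]
Throughout the paper, the parameters satisfy
\begin{equation}\label{eq-par}
0<\beta<\tfrac13,\qquad \tau\ge\omega_*(2\bar\beta),\qquad\text{where }\bar\beta=\frac{\beta}{1-\beta}<\tfrac12.
\end{equation}
The theory in \cite{ENINR} takes $\tau=\omega_*(2\bar\beta)$, in which case $\tau\le\tau_*$ means $\beta\le0.182\ldots$. We allow larger $\tau$ in order to cover the experimental choice $\beta=\frac14$, $\tau=1.5$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} \cite{ENINR}. Start from $\bz^{(0)}\in\cN_\delta(\beta)$ and repeat while $v_0>\varepsilon$.

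\smallskip
\textbf{Predictor step.} Solve (\ref{eq-newton}) with $\ba_{ut}$ (UTD IPA) or $\ba_{ac}$ (AC IPA). Move to $\bz(\alpha)=(\bx+\alpha\Delta\bx,\bs+\alpha\Delta\bs,(1-\alpha)\bw)$ with the largest $\alpha\in[0,1]$ such that $\bz(\alpha)\in\cN_\Psi(\tau)$.

\smallskip
\textbf{Corrector stage.} While $\bz\notin\cN_\delta(\beta)$, solve (\ref{eq-newton}) with $\ba_c$ and move to $(\bx+\alpha_c\Delta\bx,\bs+\alpha_c\Delta\bs,\bw)$, where $\alpha_c\in[0,1]$ minimizes $F$.
}}
\medskip

If the supremum of the admissible predictor steps is $1$, then $\bz(1)$ solves (\ref{LCP}) exactly and we stop. Since our results are asymptotic, we ignore the test $v_0>\varepsilon$ and consider infinite runs. The number of iterations for accuracy $\varepsilon$ is the first $k$ with $v_0^{(k)}\le\varepsilon$.

The predictor step from $\bz^{(k)}$ has length $\alpha_k<1$ and produces a point $\tilde\bz^{(k+1)}$ with $\Psi(\tilde\bz^{(k+1)})=\tau$. The corrector stage turns it into $\bz^{(k+1)}$. Hence $v_0^{(k+1)}=(1-\alpha_k)v_0^{(k)}$, and all generated points lie in $\cN_\Psi(\tau)$. We need the following facts.

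\begin{lemma}[Section 4 of \cite{ENINR}]\label{lm-known}\leavevmode
\begin{itemize}
\item[\rm(i)] If $\|\bb\|<1$, then $\Psi(\bz)\le\omega_*(\|\bb\|)$. If $\bz\in\cN_\delta(\beta)$, then $\|\bb\|\le\bar\beta$.
\item[\rm(ii)] Along the corrector direction,
\[
\bb(\alpha)=(1-\alpha)\bb+\alpha^2\bg^c,\qquad \bg^c=\rho^{-1}(-\Delta\bx^T\Delta\bs,\ \Delta\bx\Delta\bs).
\]
The number of steps in a corrector stage is bounded in terms of $\beta$ and $\tau$.
\item[\rm(iii)] Along the predictor direction, $\rho(\alpha)=(1-\alpha)\big(\rho+\frac{\alpha\|\bv\|^2}{n+1}\big)$ and
\[
\rho(\alpha)\bb(\alpha)=\begin{cases}\rho\bb+\alpha^2\bg&\text{(UTD)},\\(1-\alpha)\rho\bb+\alpha^2\bg&\text{(AC)},\end{cases}
\qquad \bg=(-\Delta\bx^T\Delta\bs,\ \Delta\bx\Delta\bs-\bv^2)+\frac{\|\bv\|^2}{n+1}\bar\be.
\]
\item[\rm(iv)] For both algorithms, $v_0^{(k)}=O(\gamma_0^k)$ with some $\gamma_0<1$.
\end{itemize}
\end{lemma}

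Part (iv) follows from the lower bound on the predictor step in \cite[Corollary 4.11, Lemma 4.12]{ENINR}, which remains valid when $\tau$ is increased. By (i), a point with $\Psi=\tau$ is not in $\cN_\delta(\beta)$. Therefore, \emph{every corrector stage contains at least one step}. Note also that
\[
\bar\be+(1-\alpha)\bb+\alpha^2\bg^c=(1-\alpha)(\bar\be+\bb)+\alpha(\bar\be+\alpha\bg^c).
\]
So, if $\|\bg^c\|_\infty<1$, all corrector step lengths $\alpha\in[0,1]$ keep the point in $\cF_z^+$.

\section{Analysis of local convergence}

\textbf{Assumption.} In this section and the next, (\ref{LCP}) has a solution with $\bx^*+\bs^*>\bo$. It need not be unique.

\smallskip
Let $B=\{i:x_i^*>0\}$ and let $N$ be its complement. We collect the large variables in $\by=(\bx_B,\bs_N)$ and the small ones in $\bt=(\bs_B,\bx_N)$. By monotonicity, $(\by-\by^*)^T\bt\ge0$ at every feasible point. In particular, $\bt=\bo$ on $\cF^*$.

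The solutions of $\Delta\bs=M\Delta\bx$ form an $n$-dimensional space $\cW$ of pairs $(\Delta\by,\Delta\bt)$ with $\Delta\by^T\Delta\bt\ge0$. Put $\cL=\{\bl:(\bl,\bo)\in\cW\}$. Adding arbitrary multiples of $(\bl,\bo)$ to a pair from $\cW$ shows that $\Delta\bt\in\cL^\perp$. By counting dimensions, $\Delta\bt$ ranges over all of $\cL^\perp$. Hence there is a linear map $Q$ such that
\[
\cW=\{(\bl+Q\bm,\bm):\bl\in\cL,\ \bm\in\cL^\perp\},\qquad
\cF^*=\{(\by,\bo):\by\in\by^*+\cL,\ \by\ge\bo\}.
\]
The solution is unique if and only if $\cL=\{\bo\}$.

The \emph{analytic center} of $\cF^*$ maximizes $\sum_i\ln y_i$. Algorithm 1 is invariant under the scaling $(\bx,\bs)\mapsto(D\bx,D^{-1}\bs)$ with a positive diagonal matrix $D$. So we may assume that the center is $\by=\be$, and then $\be\in\cL^\perp$. Every $\bz\in\cF_z^+$ has unique coordinates $(\bp,\bu)\in\cL\times\cL^\perp$ defined by
\[
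\bt=\rho(\be+\bu),\qquad \by=\be+\bp+Q\bt.
\]
Here $\bp$ is the displacement from the center along the solution set.

Let $\cD=\{(\bp,\bu)\in\cL\times\cL^\perp:\bp>-\be,\ \bu>-\be,\ \be^T\bu<1\}$. On this set, define the convex function
\[
\Psi_0(\bp,\bu)=\Phi(\bp)+\Phi(\bu)+\omega(-\be^T\bu)=-\sum_{i=1}^n\ln\big[(1+p_i)(1+u_i)\big]-\ln(1-\be^T\bu).
\]
For positive diagonal matrices $D_1,D_2$, the map $(\bl,\bm)\mapsto D_1\bl+D_2\bm$ from $\cL\times\cL^\perp$ to $\R^n$ is invertible, because $\bl^TD_2^{-1}D_1\bl=0$ on its kernel. Thus, for $(\bp,\bu)\in\cD$, the equation
\begin{equation}\label{eq-limit}
(\be+\bu)\bp'+(\be+\bp)\bu'=\bp\bu,\qquad(\bp',\bu')\in\cL\times\cL^\perp,
\end{equation}
has a unique solution, which depends smoothly on $(\bp,\bu)$. The next lemma shows that it is the limit of a full corrector step. Constants in $O(\cdot)$ may depend on the problem, the parameters and $\bz^{(0)}$.

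\begin{lemma}\label{lm-limit}
The coordinates of all generated points with sufficiently small $\rho$ lie in a fixed compact subset of $\cD$. At these points,
\[
\Psi(\bz)=\Psi_0(\bp,\bu)+O(\rho),\qquad \bp=O(\|\bb\|+\rho),\qquad \bp'=O(\|\bp\|).
\]
Write $\Delta\by=\Delta\bp+Q\Delta\bt$. Up to terms $O(\rho)$, the pair $(\Delta\bp,\Delta\bt/\rho)$ equals
\[
(\bp'-\bp,\ \bu'-\bu)\ \text{ for }\ba_c,\qquad
(\bo,\ -\be-\bu)\ \text{ for }\ba_{ac},\qquad
(\bp-\bp',\ -\be-\bu')\ \text{ for }\ba_{ut}.
\]
\end{lemma}

\begin{proof}
We have $\bw=\lambda\bw^{(0)}$ with $\lambda\in(0,1]$, and $\rho\ge\lambda\rho^{(0)}$. Hence $v_0=O(\rho)$ and $\|\bv\|^2=O(\rho^2)$. Since $\Phi(\bb)\le\tau$, the numbers
\[
y_i(1+u_i)=1+b_i+O(\rho)
\]
are bounded above and away from zero. From $\be^T\bt\le\by^T\bt\le v_0$, the positive vector $\be+\bu$ is bounded. Then $Q\bt=O(\rho)$ and $\be^T\by=n+O(\rho)$, so $\by$ is bounded too. Therefore, both vectors are bounded away from zero. Summing the displayed relations gives $1-\be^T\bu=1+b_0+O(\rho)$. This proves compactness and the formula for $\Psi$.

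The same relations read $(\be+\bu)\bp+\bu=(b_1,\dots,b_n)+O(\rho)$, which gives the bound on $\bp$. The bound on $\bp'$ follows from (\ref{eq-limit}).

With $\bm=\Delta\bt/\rho$, system (\ref{eq-newton}) becomes $(\be+\bu)(\Delta\bp+\rho Q\bm)+\by\bm=\ba/\rho$. Its operator is an $O(\rho)$ perturbation of the one in (\ref{eq-limit}), whose inverse is uniformly bounded. Up to $O(\rho)$, we have $\ba_c/\rho=-\bp-\bu-\bp\bu$ and $\ba_{ac}/\rho=-(\be+\bp)(\be+\bu)$. Substitution verifies the first two directions. The third follows from $\ba_{ut}=\ba_{ac}-\ba_c$.
\end{proof}

Let $\tilde\bp^{(k)}$ be the displacement of $\tilde\bz^{(k)}$, and let $\rho_k$ be the value of $\rho$ at $\tilde\bz^{(k)}$ and $\bz^{(k)}$.

\begin{lemma}\label{lm-step}
For the AC IPA, $1-\alpha_k=O(\rho_k)$. For the UTD IPA, $1-\alpha_k=O(\|\tilde\bp^{(k)}\|+\rho_k)$.
\end{lemma}

\begin{proof}
Let $\bb$ and $\bg$ refer to $\bz^{(k)}$. The predictor step ends with $\Psi=\tau$, so $\|\bb(\alpha_k)\|\ge2\bar\beta$ by (\ref{eq-par}) and Lemma~\ref{lm-known}(i). Also, $\rho(\alpha_k)\ge(1-\alpha_k)\rho_k$.

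For the AC IPA, Lemma~\ref{lm-known}(iii) and $\|\bb\|\le\bar\beta$ give $\bar\beta(1-\alpha_k)\le\|\bg\|/\rho_k$. By Lemma~\ref{lm-limit}, both $\Delta\by$ and $\Delta\bt$ are $O(\rho_k)$. Hence $\bg=O(\rho_k^2)$, as required.

For the UTD IPA, we have $\Delta\by=O(\|\bb\|+\rho_k)$ and $\Delta\bt=O(\rho_k)$. Therefore,
\[
2\bar\beta(1-\alpha_k)\le\|\bb\|+\|\bg\|/\rho_k=O(\|\bb\|+\rho_k).
\]
Let $\bg^c$ refer to the corrector step taken from $\tilde\bz^{(k)}$. By Lemma~\ref{lm-limit}, $\bg^c=O(\|\tilde\bp^{(k)}\|+\rho_k)$. So it suffices to show $\|\bb\|\le2\|\bg^c\|$. This is clear if $\|\bg^c\|>\frac12$, because $\|\bb\|<\frac12$. Otherwise, the full corrector step is admissible and gives the relative residual $\bg^c$. The line search does at least as well, and further corrector steps do not increase $\Psi$. Hence
\[
\tfrac13\|\bb\|^2\le\Psi(\bz^{(k)})\le\Phi(\bg^c)\le\|\bg^c\|^2,
\]
where we used $t^2/3\le\omega(t)\le t^2$ for $|t|\le\frac12$.
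\end{proof}

Since $\rho_k\le v_0^{(k)}$, and $\tilde\bp^{(k)}=\bo$ when the solution is unique, we obtain the first result.

\begin{theorem}\label{th-quad}
Let (\ref{LCP}) have a strictly complementary solution and let (\ref{eq-par}) hold. Then the AC IPA satisfies $v_0^{(k+1)}=O\big((v_0^{(k)})^2\big)$. If the solution is also unique, the same is true for the UTD IPA.
\end{theorem}

\begin{remark}\label{rm-order}
The order two cannot be improved. Let $M$ be skew-symmetric, and start with the standard target (\ref{eq-std}) at a point where $\bv^{(0)}\ne\bo$. Then $g_0^c=0$ and $g_0=\|\bv\|^2/(n+1)$, so $b_0\ge0$ throughout the run of either algorithm. Since also $b_0\le n$ on $\cF_z^+$, every admissible predictor step satisfies
\[
n(1-\alpha)v_0\ \ge\ (n+1)\rho(\alpha)b_0(\alpha)\ \ge\ \alpha^2\|\bv\|^2=\alpha^2v_0^2\,\frac{\|\bv^{(0)}\|^2}{(v_0^{(0)})^2}.
\]
Hence the run is infinite and $v_0^{(k+1)}=\Omega\big((v_0^{(k)})^2\big)$. The problem $M=0$, $\bq=\be$ is an example with a unique, strictly complementary solution.
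\end{remark}

\section{Complexity analysis below the threshold}

We now study the UTD IPA for $\tau\le\tau_*$. We show that, up to terms $O(\rho)$, a corrector step multiplies $\|\bp\|$ by less than $\frac12$, while a predictor step multiplies it by at most $2$.

Let $I=[-0.446,\,0.64]$. We have $\omega(-0.446)=0.14459\ldots$ and $\omega(0.64)=0.14530\ldots$, so $\omega(t)\le0.1445$ implies $t\in I$. Note that $\tau_*<0.1445$. The formula $\omega(t)/t^2=\int_0^1\frac{\lambda\,d\lambda}{1+\lambda t}$ shows that $\omega(t)/t^2$ decreases and $(1+t)\omega(t)/t^2$ increases. Evaluating at the endpoints, we get for $t\in I$
\begin{equation}\label{eq-I}
\tfrac89\,\omega(t)\ge0.315\,t^2,\qquad \frac{t^2}{1+t}\le\tfrac52\,\omega(t),\qquad \frac{t^2}{(1+t)^2}\le\tfrac92\,\omega(t).
\end{equation}
We will also use the following inequality:
\begin{equation}\label{eq-aux}
\|\bl+(\be+\bp)\bm\|^2\ge\big(1-\tfrac92\Phi(\bp)\big)\|\bl\|^2\qquad\text{if }\bl^T\bm=0\text{ and }\bp\in I^n.
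\end{equation}
To prove it, put $\hat\bm=(\be+\bp)\bm$ and $\hat\bl=\bl\bp/(\be+\bp)$. Then $\bl^T\hat\bm=\hat\bl^T\hat\bm$. So the left-hand side equals $\|\bl\|^2-\|\hat\bl\|^2+\|\hat\bl+\hat\bm\|^2$, and the last bound in (\ref{eq-I}) applies.

\subsection{Corrector stage}

First, we show that the line search takes long steps.

\begin{lemma}\label{lm-search}
If $0<\Psi(\bz)\le\tau_*$, then the corrector step from $\bz$ has $\alpha_c\ge\frac79$.
\end{lemma}

\begin{proof}
The entries of $\bg^c$ sum to zero, $g_0^c\le0$, and for $i\ge1$
\[
g_i^c\le\frac{a_i^2}{4\rho x_is_i}\le\frac{b_i^2}{4(1+b_i)}.
\]
So the positive entries sum to at most $\zeta_0^2/4$, and so do the absolute values of the negative ones. Hence $\|\bg^c\|_\infty\le\zeta_0^2/4$ and $\|\bg^c\|\le\zeta_0^2/\sqrt8$. All $b_i$ lie in $I$, so $\zeta_0^2\le\frac52\tau_*<0.361$ and $\zeta_0^2\le\|\bb\|^2/0.554$. It follows that
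\[
\|\bg^c\|_\infty<0.091,\qquad \|\bg^c\|\le\sqrt{\frac{0.361}{8\cdot0.554}}\,\|\bb\|\le0.29\,\|\bb\|.
\]
For $\alpha=\frac79$, all numbers $1+b_i(\alpha)$ lie in $[0.84,1.2]$. Use the scalar product $\langle\cdot,\cdot\rangle_\alpha$ with weights $1/(1+b_i(\alpha))$. Then $\|\bg^c\|_\alpha\le0.35\|\bb\|_\alpha$, and
\[
-\frac{d}{d\alpha}\Phi(\bb(\alpha))=\big\langle(1-\alpha)\bb+\alpha^2\bg^c,\ \bb-2\alpha\bg^c\big\rangle_\alpha
\ge\Big(\tfrac29-\tfrac7{27}\cdot0.35-\tfrac{686}{729}\cdot0.35^2\Big)\|\bb\|_\alpha^2>0.
\]
The claim follows from the convexity of $F$.
\end{proof}

The constant $\tau_*$ comes from the next inequality.

\begin{lemma}\label{lm-key}
Let $\bu\in I^n$, $\|\bd\|=1$ and $\bd^T\bu=0$. Then
\[
\big\|(\bu-\tfrac19\be)\bd\big\|^2\le\tfrac{16}{81}+\tfrac89\big(\Phi(\bu)-\tau_*\big).
\]
Equality is possible only if two entries of $\bu$ equal $-\frac13$ and the others vanish.
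\end{lemma}

\begin{proof}
Put $h(t)=t^2-\frac29t$ and $f(t)=\frac12h(t)-\frac89\omega(t)$. Then $f'(t)=(t^2-\frac19)/(1+t)$ and $f(0.64)<0.005$. So the maximum of $f$ on $I$ is attained only at $-\frac13$, and it equals
\[
G=\tfrac5{54}-\tfrac49\tau_*=0.0284\ldots
\]
With $h_i=h(u_i)$, we have to prove that
\[
E:=\sum_ih_id_i^2-\tfrac89\Phi(\bu)\le2G.
\]
Order the indices so that $h_1\ge h_2\ge\dots\ge h_n$. Put $d_1^2=\frac12+\lambda$, $T=\sum_{i\ge3}u_i^2$ and $S=u_2^2+T$. From $\sum_ih_id_i^2\le d_1^2h_1+(1-d_1^2)h_2$ and (\ref{eq-I}), we have
\begin{equation}\label{eq-E}
E\le f(u_1)+f(u_2)+\lambda(h_1-h_2)-0.315\,T.
\end{equation}
Orthogonality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq-CS}
u_1^2d_1^2\le(1-d_1^2)S.
\end{equation}

\emph{Case 1: $\lambda\le0$.} By (\ref{eq-E}), $E\le2G$. Equality requires $u_1=u_2=-\frac13$ and $T=0$.

\emph{Case 2: $\lambda>0$ and $|u_2|\le|u_1|$.} Now (\ref{eq-CS}) yields $T\ge4\lambda u_1^2$. Since $h(t)-1.24\,t^2\le0.052$ for all real $t$, we obtain
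\[
E\le f(u_1)+f(u_2)+\lambda(0.052-h_2)-0.005\,T.
\]
If $h_2\ge0.052$, we conclude as in Case 1. Otherwise, $\lambda\le\frac12$ and $f(u_2)\le\frac12h_2$ give $E\le G+0.026<2G$.

\emph{Case 3: $\lambda>0$ and $|u_2|>|u_1|$.} If $h_1\le0$, then $E\le0$. Let $h_1>0$. Then $h_2\le h_1$ forces $u_2>0>u_1$. Put $c=-u_1$ and $A=\frac53c^2+\frac29c$. As $0<u_2<\frac23$, we have $h_2\le\frac23u_2^2\le\frac23S$. By (\ref{eq-CS}), $d_1^2\le S/(S+c^2)$. Therefore,
\[
\sum_ih_id_i^2\le\frac{Sh_1+c^2h_2}{S+c^2}\le\frac{SA}{S+c^2}.
\]
Since $c\le0.446$, we have $A\ge2.16\,c^2$. By the inequality of arithmetic and geometric means,
\begin{align*}
\frac{SA}{S+c^2}-0.315\,S&=A+0.315\,c^2-\frac{Ac^2}{S+c^2}-0.315\,(S+c^2)\\
&\le A+0.315\,c^2-2\sqrt{0.315\cdot2.16}\,c^2\le\tfrac29c+\tfrac13c^2.
\end{align*}
Thus $E\le\frac29c+\frac13c^2-\frac89\omega(-c)=f(-c)+\frac19c-\frac16c^2\le G+\frac1{54}<2G$.
\end{proof}

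\begin{lemma}\label{lm-contr}
There is $\gamma<\frac12$, depending only on $n$, such that
\[
\|\bp+\alpha(\bp'-\bp)\|\le\gamma\|\bp\|
\]
whenever $(\bp,\bu)\in\cD$, $\Psi_0(\bp,\bu)\le\tau_*$ and $\alpha\in[\frac79,1]$.
\end{lemma}

\begin{proof}
In the equality case of Lemma~\ref{lm-key}, we have $\be^T\bu\ne0$. So its inequality becomes strict after adding $\frac89\omega(-\be^T\bu)$ to the right-hand side. The pairs $(\bu,\bd)$ of that lemma with $\omega(-\be^T\bu)\le\tau_*$ form a compact set. On this set, the two sides then differ by at least some $\epsilon_n\in(0,1)$.

Take $\bd=\bp-\bp'\in\cL$, which is orthogonal to $\bu$. By homogeneity and $\Psi_0(\bp,\bu)\le\tau_*$,
\[
\big\|(\bu-\tfrac19\be)\bd\big\|^2\le\Big[\tfrac{16}{81}-\tfrac89\Phi(\bp)-\epsilon_n\Big]\|\bd\|^2
=\Big[\tfrac{16}{81}\big(1-\tfrac92\Phi(\bp)\big)-\epsilon_n\Big]\|\bd\|^2.
\]
For $\bl=\bp'-\frac19\bd\in\cL$, equation (\ref{eq-limit}) reads $\bl+(\be+\bp)\bu'=(\bu-\frac19\be)\bd$. Since $0<1-\frac92\Phi(\bp)\le1$, inequality (\ref{eq-aux}) gives
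\[
\|\bl\|^2\le\big(\tfrac{16}{81}-\epsilon_n\big)\|\bd\|^2,\qquad\text{and so}\qquad|\bl^T\bd|\le\tfrac49\|\bd\|^2.
\]
We have $\bp=\bl+\frac{10}9\bd$. At the two endpoints of the range of $\alpha$,
\begin{align*}
\|\bp\|^2-4\|\bp-\bd\|^2&=\tfrac{96}{81}\|\bd\|^2+\tfrac43\bl^T\bd-3\|\bl\|^2\ge3\epsilon_n\|\bd\|^2,\\
\|\bp\|^2-4\|\bp-\tfrac79\bd\|^2&=\tfrac{64}{81}\|\bd\|^2-\tfrac49\bl^T\bd-3\|\bl\|^2\ge3\epsilon_n\|\bd\|^2.
\end{align*}
Finally, $\|\bp\|^2\le(\frac{14}9)^2\|\bd\|^2\le3\|\bd\|^2$. By convexity in $\alpha$, the lemma holds with $\gamma=\frac12\sqrt{1-\epsilon_n}$.
\end{proof}

\subsection{Predictor step}

\begin{lemma}\label{lm-double}
Let $\tau\le\tau_*$. If a predictor step of the UTD IPA moves $(\bp,\bu)$ to $(\tilde\bp,\tilde\bu)$ and $\rho$ is sufficiently small, then $\|\tilde\bp\|\le2\|\bp\|+O(\rho)$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the step length and $\bd=\bp-\bp'$. Since $\rho(\alpha)=(1-\alpha)\rho\,(1+O(\rho))$, Lemma~\ref{lm-limit} gives
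\begin{equation}\label{eq-pred}
\tilde\bp=\bp+\alpha\bd+O(\rho),\qquad(1-\alpha)\tilde\bu=\bu-\alpha\bu'+O(\rho).
\end{equation}
By (\ref{eq-par}), $2\bar\beta<0.446$. So the step starts at a point with $\Psi\le\omega_*(0.223)<0.0294$. For small $\rho$, we thus have $\Psi_0(\bp,\bu)\le0.03$ and $\Psi_0(\tilde\bp,\tilde\bu)\le0.1445$. By (\ref{eq-I}), $\|\bp\|\le0.3$ and $\|\tilde\bu\|\le\frac23$.

Orthogonal vectors satisfy $\|\bl\bm\|\le\|\bl\|\|\bm\|/\sqrt2$, because the positive and the negative part of $\bl\bm$ each have $\ell_1$-norm at most $\frac12\|\bl\|\|\bm\|$. Write (\ref{eq-limit}) in the two forms
\[
\bp'+(\be+\bp)\bu'=\bu\bd,\qquad \bu'+(\be+\bu)\bp'=\bp(\bu-\bu').
\]
Applying (\ref{eq-aux}) to each of them, we get
\[
\|\bp'\|\le0.8\,\|\bu\|\|\bd\|,\qquad\|\bu'\|\le0.8\,\|\bp\|\|\bu-\bu'\|\le\tfrac14\|\bu-\bu'\|.
\]
The second bound implies $\|\bu'\|\le\frac13\|\bu\|$, and then (\ref{eq-pred}) yields $\|\bu\|\le1-\alpha+O(\rho)$. By the first bound,
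\[
\|\bd\|\le\|\bp\|+\|\bp'\|\le\|\bp\|+(1-\alpha)\|\bd\|+O(\rho).
\]
Hence $\alpha\|\bd\|\le\|\bp\|+O(\rho)$, and (\ref{eq-pred}) gives the result.
\end{proof}

\begin{theorem}\label{th-upper}
Let (\ref{LCP}) have a strictly complementary solution, and let (\ref{eq-par}) hold with $\tau\le\tau_*$. Then every infinite run of the UTD IPA converges to the analytic center of $\cF^*$, and
\[
v_0^{(k+1)}/v_0^{(k)}=O(\gamma_1^k)\quad\text{with some }\gamma_1<1.
\]
In particular, the number of iterations is $O(\sqrt{\ln(1/\varepsilon)})$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
Consider a corrector step with small $\rho$. By Lemma~\ref{lm-limit}, it starts at a point with $\Psi_0(\bp,\bu)\le\tau_*+O(\rho)$. The function $\Psi_0$ is convex and vanishes at the origin. So multiplying $(\bp,\bu)$ by a factor $1-O(\rho)$ gives a point with $\Psi_0\le\tau_*$, and this changes $\bp$ and $\bp'$ by $O(\rho)$. By Lemmas~\ref{lm-limit}, \ref{lm-search} and~\ref{lm-contr}, the displacement after the step has norm at most $\gamma\|\bp\|+O(\rho)$.

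Each stage has at least one corrector step, and their number is bounded. Together with Lemma~\ref{lm-double}, this gives
\[
\|\tilde\bp^{(k+1)}\|\le2\gamma\|\tilde\bp^{(k)}\|+O(\rho_k).
\]
Since $2\gamma<1$ and $\rho_k=O(\gamma_0^k)$, we have $\|\tilde\bp^{(k)}\|=O(\gamma_1^k)$ for any $\gamma_1\in(\max\{2\gamma,\gamma_0\},1)$. This proves convergence to the center. By Lemma~\ref{lm-step}, $1-\alpha_k=O(\gamma_1^k)$. Hence $\ln v_0^{(k)}\le\frac12k^2\ln\gamma_1+O(k)$.
\end{proof}

\section{Lower bounds}

One family of problems shows that neither the order nor the range of $\tau$ in Theorem~\ref{th-upper} can be improved. For $n\ge2$, consider the LCP with the equations
\begin{equation}\tag{$P_n$}\label{Pn}
s_1=x_2,\qquad s_2=2-x_1,\qquad s_i=1\quad(i=3,\dots,n).
\end{equation}
Its matrix is skew-symmetric. It is the optimality system of the LP
\[
\min\{x_3+\dots+x_n:\ 0\le x_1\le2,\ x_3,\dots,x_n\ge0\},
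\]
with the multiplier $x_2$. The solutions are $\bx=(x_1,0,\dots,0)$ with $x_1\in[0,2]$, and they are strictly complementary for $0<x_1<2$. For a small $\nu_0>0$, we start the UTD IPA from
\begin{equation}\label{eq-start}
\bx^{(0)}=\Big(1+\pi(\nu_0),\ 1+\frac{\nu_0}2,\ 1,\dots,1\Big),\qquad\text{where }\pi(\nu)=\frac{\nu}{2+\nu},
\end{equation}
with the standard target. Then $\bx^{(0)}\bs^{(0)}=(1+\nu_0,1,\dots,1)$, $\rho=1$ and $\bv^{(0)}=(\sqrt{\nu_0},0,\dots,0)$. By Remark~\ref{rm-order}, the run is infinite. In this section, constants depend only on $n$, $\beta$ and $\tau$.

The function
\[
\chi(c)=2\omega_*(c)+(n-1)\,\omega\Big(\frac{2c}{n-1}\Big)
\]
increases from $0$ to $\infty$ on $[0,1)$. Define $c_*$ by $\chi(c_*)=\tau$, and put
\[
\Gamma=\frac{2c_*}{1-c_*},\qquad\tau_n=\chi(\tfrac13),\qquad\mu=\frac12-\frac1{n+1}.
\]
Then $\Gamma<1$ for $\tau<\tau_n$ and $\Gamma>1$ for $\tau>\tau_n$. Moreover,
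\begin{equation}\label{eq-taun}
\tau_*<\tau_n\le\tau_*+\frac{2}{9(n-1)},\qquad\tau_2=\ln\frac{27}{20}=0.3001\ldots
\end{equation}
We describe a generated point by three numbers $(\eta,c,\nu)$, defined by
\[
v_1^2=\rho\nu,\qquad x_2=\rho\Big(1+\frac\nu2-c\Big),\qquad x_1=1+\pi(\nu)+\eta.
\]
The starting point corresponds to $(0,0,\nu_0)$.

\begin{lemma}\label{lm-rec}
At every generated point, $0\le c\le c_*$, $0<\nu\le\nu_0$, and
\begin{equation}\label{eq-Psi}
\Psi=\chi(c)-\ln(1-\sigma^2),\qquad\text{where }\sigma=\eta+\frac{\eta\nu/2-c\,\pi(\nu)}{1-c}=\eta+O(\nu).
\end{equation}
A corrector step of length $1-\theta$ keeps $\nu$ and acts by
\begin{equation}\label{eq-C}
c\mapsto\theta c,\qquad\eta\mapsto\eta\,\frac{\theta(1+\nu/2)-c}{1+\nu/2-c}.
\end{equation}
A predictor step of length $\alpha$ produces $(\tilde\eta,\tilde c,\tilde\nu)$ with
\begin{gather}
\tilde\nu=\frac{(1-\alpha)\nu}{1+\frac{\alpha\nu}{n+1}},\qquad
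(1-\alpha)\Big(1+\frac{\alpha\nu}{n+1}\Big)\tilde c=c+\alpha^2\mu\nu,\label{eq-P1}\\
\tilde\eta=\eta\bigg(1+\alpha\,\frac{1+\frac{n\nu}{n+1}}{1+\frac\nu2-c}\bigg)
+\pi(\nu)\bigg(1-\alpha\,\frac{1+\frac{\nu}{n+1}}{1+\frac\nu2-c}\bigg)-\pi(\tilde\nu).\label{eq-P2}
\end{gather}
\end{lemma}

\begin{proof}
Direct substitution gives $b_1=-c+(1-c)\sigma$ and $b_2=-c-(1-c)\sigma$. We always have $\Delta\bx^T\Delta\bs=0$, and $\Delta s_i=v_i=0$ for $i\ge3$. By Lemma~\ref{lm-known}(ii) and (iii), the $n-1$ numbers $b_0,b_3,\dots,b_n$ therefore remain equal. Since $\bar\be^T\bb=0$, their value is $2c/(n-1)$. This proves the formula for $\Psi$. The formulas for $\rho(\alpha)$ and $b_0(\alpha)$ in Lemma~\ref{lm-known} give (\ref{eq-P1}) and the first rule in (\ref{eq-C}). Hence $c\ge0$ and $0<\nu\le\nu_0$. The bound $c\le c_*$ follows from $\Psi\le\tau$.

The sum and the difference of the first two equations $s_i\Delta x_i+x_i\Delta s_i=a_i$ give
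\[
\Delta x_2=\tfrac12(a_1+a_2),\qquad x_2\Delta x_1+(x_1-1)\Delta x_2=\tfrac12(a_1-a_2).
\]
For $\ba_c$, the right-hand sides are $\rho c$ and $-\rho(1-c)\sigma$. So $x_2\Delta x_1=-\rho\eta(1+\nu/2)$, which proves (\ref{eq-C}). For $\ba_{ut}$, they are $-\rho(1+\frac{n\nu}{n+1})$ and $-\rho\nu$. So
\[
x_2\Delta x_1=\rho\eta\Big(1+\frac{n\nu}{n+1}\Big)-\rho\,\pi(\nu)\Big(1+\frac{\nu}{n+1}\Big),
\]
which proves (\ref{eq-P2}).
\end{proof}

Since $\tilde c\le c_*<1$, for small $\nu_0$ relation (\ref{eq-P1}) gives $c\le1-\alpha$ and $\nu=O(1-\alpha)$. The second bracket in (\ref{eq-P2}) is then $O(1-\alpha)$. Therefore, every predictor step satisfies
\begin{equation}\label{eq-P3}
c\le1-\alpha,\qquad\tilde\eta=\Big(1+\frac{\alpha}{1-c}+O(\nu)\Big)\eta+O(\tilde\nu),\qquad0\le\frac{\alpha}{1-c}\le1.
\end{equation}

Let $(\tilde\eta_k,\tilde c_k,\nu_k)$ describe $\tilde\bz^{(k)}$ for $k\ge1$. The next two lemmas treat the iterations that start near the center and away from it.

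\begin{lemma}\label{lm-near}
As $(\tilde\eta_k,\nu_k)\to(0,0)$, we have
\[
\tilde\eta_{k+1}=-(\Gamma+o(1))\,\tilde\eta_k+o(\nu_k),\qquad\nu_{k+1}=o(\nu_k).
\]
If, in addition, $\nu_k\le\tilde\eta_k^2$, then $1-\alpha_k=\Theta(\tilde\eta_k^2)$.
\end{lemma}

\begin{proof}
By $\Psi(\tilde\bz^{(k)})=\tau$ and (\ref{eq-Psi}), $\tilde c_k=c_*+o(1)$. The full corrector step $\theta=0$ would give $c=0$ and $\Psi=O(\tilde\eta_k^2)$. So the minimizer $\theta$ satisfies $\chi(\theta\tilde c_k)\le\Psi=o(1)$. Hence $\theta=o(1)$, and the stage ends after one step because $\delta\le\|\bb\|=o(1)$. By (\ref{eq-C}), the point $\bz^{(k)}$ has
\[
c=\theta\tilde c_k,\qquad\eta=-\big(\tfrac12\Gamma+o(1)\big)\tilde\eta_k.
\]
By (\ref{eq-P3}), $\tilde\eta_{k+1}=o(1)$, so again $\tilde c_{k+1}=c_*+o(1)$. Then (\ref{eq-P1}) gives $1-\alpha_k=\Theta(\theta+\nu_k)=o(1)$ and $\nu_{k+1}=o(\nu_k)$. Substituting in (\ref{eq-P3}) proves the first claim.

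Let $\nu_k\le\tilde\eta_k^2$. Along the corrector direction, $\sigma(\theta)$ differs from $\tilde\eta_k(\theta-\tilde c_k)/(1-\tilde c_k)$ by $O(\nu_k)$, and so do their derivatives in $\theta$. Thus, for $\theta=o(1)$,
\[
\frac{d\Psi}{d\theta}=\big(c_*^2\chi''(0)+o(1)\big)\theta-\Big(\frac{2c_*}{(1-c_*)^2}+o(1)\Big)\tilde\eta_k^2.
\]
This is negative at $\theta=0$, so it vanishes at the minimizer. Hence $\theta=\Theta(\tilde\eta_k^2)$.
\end{proof}

\begin{lemma}\label{lm-far}
Let $\nu_0$ be below a suitable positive constant. For every $\kappa>0$ there is $\kappa'\in(0,\kappa]$, independent of $\nu_0$, such that $|\tilde\eta_k|\ge\kappa$ and $\nu_k\le\kappa'$ imply
\[
1-\alpha_k\ge\kappa',\qquad|\tilde\eta_{k+1}|\ge\kappa'.
\]
\end{lemma}

\begin{proof}
We first bound $\tilde c_k$ from below. At $\bz^{(k-1)}$, we have $-\ln(1-\sigma^2)\le\Psi\le\omega_*(\bar\beta)$. Hence
\[
1-4\sigma^2\ \ge\ 4(1-\bar\beta)e^{\bar\beta}-3\ >\ (1-2\bar\beta)e^{2\bar\beta}\ \ge\ e^{-\tau}.
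\]
The strict inequality holds because the difference of its sides vanishes at $\bar\beta=0$ and has the derivative $4\bar\beta(e^{2\bar\beta}-e^{\bar\beta})>0$. By (\ref{eq-P3}), the value of $|\sigma|$ at $\tilde\bz^{(k)}$ is at most $2|\sigma|+O(\nu_0)$. Since $\Psi(\tilde\bz^{(k)})=\tau$, formula (\ref{eq-Psi}) shows that $\tilde c_k$ exceeds a positive constant when $\nu_0$ is small.

Now consider a corrector step from $(\eta,c,\nu)$ with $\eta\ne0$ and $c>0$. In the limit case $\nu=0$, it minimizes the strictly convex function
\[
\chi(\theta c)-\ln\Big(1-\eta^2\frac{(\theta-c)^2}{(1-c)^2}\Big).
\]
At $\theta=c$, its derivative is positive. The point $\theta=0$ either lies outside its domain or has a negative derivative. So the minimizer lies in $(0,c)$, and by (\ref{eq-C}) the new point again has $\eta\ne0$ and $c>0$.

The minimizer is unique also for $\nu>0$, so it depends continuously on $(\eta,c,\nu)$. By compactness, a positive lower bound on $\min\{|\eta|,c\}$ at a point with $\Psi\le\tau$ gives a positive lower bound after the step, uniformly for small $\nu$. The number of steps in a stage is bounded. Hence there is $\kappa'\in(0,\kappa]$ such that $\min\{|\eta|,c\}\ge2\kappa'$ at $\bz^{(k)}$ whenever $\nu_k$ is small enough. Then (\ref{eq-P3}) gives both inequalities for all sufficiently small $\nu_k$. It remains to decrease $\kappa'$ so that $\nu_k\le\kappa'$ suffices.
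\end{proof}

\begin{theorem}\label{th-lower}
Let (\ref{eq-par}) hold. Apply the UTD IPA to (\ref{Pn}) from the point (\ref{eq-start}) with its standard target, where $\nu_0>0$ is sufficiently small.
\begin{itemize}
\item[\rm(a)] If $\tau<\tau_n$, then $v_0^{(k)}=\Gamma^{k^2+o(k^2)}$. The number of iterations is
\[
(1+o(1))\sqrt{\frac{\ln(1/\varepsilon)}{\ln(1/\Gamma)}}\qquad\text{as }\varepsilon\to0.
\]
\item[\rm(b)] If $\tau>\tau_n$, then $\liminf_{k\to\infty}v_0^{(k+1)}/v_0^{(k)}>0$. The number of iterations is $\Theta(\ln(1/\varepsilon))$ as $\varepsilon\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
The first predictor step starts from $\eta=c=0$. By (\ref{eq-P3}), $\tilde\eta_1=O(\nu_0)$, so $\tilde c_1\to c_*$ as $\nu_0\to0$. Then (\ref{eq-P1}) gives $1-\alpha_0=O(\nu_0)$ and $\nu_1=O(\nu_0^2)$. Expanding (\ref{eq-P2}), we obtain
\[
\tilde\eta_1=\frac{\nu_0}2\big(1-\alpha_0+\mu\nu_0\big)-\frac{(1-\alpha_0)\nu_0}2+O(\nu_0^3)=\frac\mu2\nu_0^2+O(\nu_0^3).
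\]
Hence there is a constant $C\ge1$ such that, for all small $\nu_0$, the inequality
\begin{equation}\label{eq-inv}
0<\nu_k\le C|\tilde\eta_k|
\end{equation}
holds for $k=1$. Under (\ref{eq-inv}), Lemma~\ref{lm-near} gives
\begin{equation}\label{eq-ratio}
|\tilde\eta_{k+1}|=(\Gamma+o(1))|\tilde\eta_k|,\qquad\nu_{k+1}=o(\nu_k)\qquad\text{as }\tilde\eta_k\to0.
\end{equation}
So we can choose $\kappa>0$ with the following property. If (\ref{eq-inv}) holds and $|\tilde\eta_k|\le\kappa$, then (\ref{eq-inv}) holds for $k+1$, and the ratio $|\tilde\eta_{k+1}/\tilde\eta_k|$ differs from $\Gamma$ by at most $\frac12|1-\Gamma|$.

(a) Here $\Gamma<1$. Take $\nu_0$ so small that $|\tilde\eta_1|\le\kappa$. By induction, (\ref{eq-inv}) holds for all $k$ and $\tilde\eta_k\to0$. By (\ref{eq-ratio}), $|\tilde\eta_k|=\Gamma^{k+o(k)}$, while $\nu_k$ decreases faster than any geometric sequence. So $\nu_k\le\tilde\eta_k^2$ for large $k$, and Lemma~\ref{lm-near} gives $1-\alpha_k=\Gamma^{2k+o(k)}$. Multiplying these factors proves the claim.

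(b) Here $\Gamma>1$. Take $\kappa'$ from Lemma~\ref{lm-far} and let $\nu_0\le\kappa'$. Suppose that (\ref{eq-inv}) holds for $k$. If $|\tilde\eta_k|\le\kappa$, then (\ref{eq-inv}) is preserved and $|\tilde\eta_{k+1}|\ge\frac{1+\Gamma}2|\tilde\eta_k|$. If $|\tilde\eta_k|>\kappa$, then $|\tilde\eta_{k+1}|\ge\kappa'\ge\nu_{k+1}$, and (\ref{eq-inv}) is preserved as well. Thus $|\tilde\eta_k|$ reaches the level $\kappa'$ and never falls below it again.

Apply Lemma~\ref{lm-far} once more, with $\kappa'$ in place of $\kappa$. Since $\nu_k\to0$, the numbers $1-\alpha_k$ are bounded away from zero for large $k$. The matching upper bound is Lemma~\ref{lm-known}(iv).
\end{proof}

\begin{remark}
By (\ref{eq-taun}), part (a) applies with $n=2$ to every $\tau\le\tau_*$. Part (b) applies to every $\tau>\tau_*$ as soon as $n>1+\frac{2}{9(\tau-\tau_*)}$. It applies with $n=2$ to $\beta=\frac14$ and both values $\tau=\omega_*(\frac23)$ and $\tau=1.5$. On the same problems and from the same points, the AC IPA needs $\Theta(\ln\ln(1/\varepsilon))$ iterations. The iteration orders are the same if accuracy is measured by $\bx^T\bs$, since $\frac n2\rho\le\bx^T\bs\le v_0$ on $\cN_\delta(\beta)$ and $v_0/\rho$ is bounded during a run.
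\end{remark}

\section{Conclusion}

For strictly feasible monotone LCPs with a strictly complementary solution, we found the exact worst-case order of the iteration count of both algorithms of \cite{ENINR} as $\varepsilon\to0$, for all parameters (\ref{eq-par}). The auto-correcting algorithm is always quadratic. The algorithm based on the universal tangent direction is quadratic when the solution is unique. In general, it is guaranteed to be superlinear if and only if $\tau\le2\ln\frac32-\frac23$, and even then it can need on the order of $\sqrt{\ln(1/\varepsilon)}$ iterations.

These results concern the exact line searches of Algorithm 1, and other step rules may give other rates. They show that the linear pattern reported for the UTD IPA in the experiments of \cite{ENINR} is not the asymptotic behaviour of that algorithm on non-degenerate problems. We have not tried to reproduce those experiments.

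\end{document}
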